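# A SHORT PROOF OF THE KANEKO–PANG THEOREM ON n BY dn LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaneko and Pang proved that, under a factorization hypothesis and a sign condition on certain determinants, a parametric principal pivoting algorithm either solves an n by dn linear complementarity problem or shows it to be infeasible. We give a short, self-contained proof for any number of pieces, including finiteness under lexicographic tie-breaking. It rests on one observation: each principal submatrix that the algorithm can meet either has positive determinant or supports a common null vector of the whole matrix and its transpose. This null vector replaces the block tableau calculations of the original proof, and no result on P-matrices is needed.

## 1. INTRODUCTION

Given a $\nu$-vector $q$ and a $\nu$ by $\nu$ matrix $L$, the linear complementarity problem (LCP) asks for $w$ and $z$ with

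$$w=q+Lz,\qquad w\ge0,\quad z\ge0,\qquad w^Tz=0. \tag{1.1}$$

It is *infeasible* if the first three conditions cannot be met. We are concerned with the case in which $w=(u,v^2,\dots,v^\ell)$, $z=(x,y^2,\dots,y^\ell)$, and the equations read

$$u=r+Mx+\sum_{i=2}^{\ell}(N^i)^Ty^i, \tag{1.2a}$$

$$v^2=a^2+Ax+\sum_{i=2}^{\ell}B^iy^i, \tag{1.2b}$$

$$v^i=a^i-y^{i-1},\qquad i=3,\dots,\ell. \tag{1.2c}$$

Here $u,x,r\in\mathbb R^n$, $v^i,y^i,a^i\in\mathbb R^m$, and $a^i>0$ for $i\ge3$. We call this LCP the problem (1.2). It is a form of the n by dn LCP, and it arises from spatial equilibrium models with piecewise linear prices.

Kaneko [6] solved n by dn problems having a certain P-property by the parametric principal pivoting algorithm (PPP algorithm) of Graves [4] and Cottle [1]. Kaneko and Pang [7, Theorem 5] went beyond that property. They assumed that $M=E^TD^1E$ with $D^1$ positive definite, that $A$ and the $N^i$ have $E$ as a right factor, and that certain determinants agree in sign with the principal minors of $M$. They concluded that the PPP algorithm solves (1.2) or detects its infeasibility.

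Their proof, the only one known to us, is written out for $\ell=3$. It partitions the current tableau into eight block rows and eight block columns. Five diagonal blocks are identified as P-matrices, two of them by a lemma derived from [6]. When the pivot entry is zero, the pivot column and part of the pivot row are calculated by block inversion. The nesting of the basic $y$-variables and the finiteness of the algorithm are referred to earlier work.

Our purpose is to prove the same theorem without this apparatus. We keep two ingredients of [7]: a reduction of the principal minors of $L$, carried out there for $\ell=3$, and the use of a linear dependence among the columns of $E$ to certify infeasibility. The saving comes from treating that dependence from the outset as a vector $h$ with $Lh=L^Th=0$. The equation $Lh=0$ displays the pivot column. The equation $L^Th=0$ gives one identity that settles both infeasibility and progress. All other pivot entries are quotients of positive minors. The idea of tying a vanishing principal minor to a dependence among whole rows and columns goes back to Ingleton's adequate matrices [5].

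In the next section we give a condition under which the PPP algorithm processes a general LCP. In the third and final section we verify it for the problem (1.2).

## 2. THE PIVOTING ALGORITHM

Choose a parametric vector $p$ and consider the equations

$$w=q+\lambda p+Lz. \tag{2.1}$$

A solution $(w,z,\lambda)$ of (2.1) is not subject to sign restrictions.

**Definition 1.** A set $S\subseteq\{1,\dots,\nu\}$ *fits* a solution of (2.1) if $w_i=0$ for $i\in S$ and $z_i=0$ for $i\notin S$. It is *admissible* if it fits some solution. It is a *basis* if $\det L_{SS}\ne0$, the empty determinant being 1.

For a basis $S$, put $(t_i,s_i)=(z_i,w_i)$ if $i\in S$ and $(t_i,s_i)=(w_i,z_i)$ otherwise. Solving (2.1) for the basic variables $t$ gives the canonical system

$$t=\bar q+\lambda\bar p+\bar Ls.$$

For each $\lambda$, the basis fits exactly one solution, its *basic solution*, obtained by setting $s=0$. The basis is *feasible at* $\lambda$ if $\bar q+\lambda\bar p\ge0$.

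We need the simplest case of a formula of Tucker (see [3, Section 4.1]), where $\triangle$ denotes symmetric difference:

$$\bar L_{kk}=\frac{\det L_{TT}}{\det L_{SS}},\qquad T=S\triangle\{k\}. \tag{2.2}$$

This is Cramer's rule for the system $Lz+I(-w)=-(q+\lambda p)$. Indeed, the columns belonging to $z_i$ $(i\in S)$ and $-w_i$ $(i\notin S)$, taken in the order of $i$, have determinant $\det L_{SS}$. Replacing the $k$-th column by its complement gives $\det L_{TT}$.

The PPP algorithm starts with $S=\emptyset$ and repeats the following steps.

*Step 1.* If $\bar q\ge0$, stop: the basic solution at $\lambda=0$ solves (1.1). Otherwise choose an index $k$ attaining the critical value
$$\lambda^*=\max\{-\bar q_i/\bar p_i:\ \bar p_i>0\}.$$

*Step 2.* Do whichever of the following applies.

(a) If $\bar L_{kk}>0$, replace $S$ by $S\triangle\{k\}$ (a one by one pivot).

(b) If $\bar L_{kk}=0$ and column $k$ of $\bar L$ is nonnegative, stop and declare (1.1) infeasible.

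(c) If $\bar L_{kk}=0$ and that column has a negative entry, choose an index $j$ attaining
$$\theta=\min\{(\bar q_i+\lambda^*\bar p_i)/|\bar L_{ik}|:\ \bar L_{ik}<0\},$$
and replace $S$ by $S\triangle\{j,k\}$ (a two by two pivot).

As suggested in [7, Section 3], ties are broken lexicographically. That is, one makes the choice that would be made with
$$q(\varepsilon)=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^\nu)^T$$
in place of $q$, for all sufficiently small $\varepsilon>0$.

**Theorem 1.** *Assume the following:*

(2.3) *$q+\bar\lambda p\ge0$ for some $\bar\lambda>0$;*

(2.4) *for every admissible $S$, either $\det L_{SS}>0$, or some $h\neq0$ supported in $S$ satisfies $Lh=L^Th=0$.*

*Then the PPP algorithm with lexicographic tie-breaking is well defined. It stops after finitely many pivots, with either a solution of (1.1) or a correct declaration of infeasibility.*

**Proof.** Suppose the current basis $S$ is feasible at some positive $\lambda$, as the initial one is by (2.3), but not at 0. Then $\lambda^*$ is the left endpoint of its interval of feasibility, so $\lambda^*>0$. In the basic solution,
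$$t_k=\bar p_k(\lambda-\lambda^*),\qquad \bar p_k>0.$$
We claim that Step 2 either stops correctly or produces a new basis such that

(2.5) the new basis is feasible at $\lambda^*$, and in its basic solution one of the basic variables equals $c(\lambda^*-\lambda)$, with $c>0$.

Let $(w^*,z^*,\lambda^*)$ be the basic solution of $S$ at $\lambda^*$. Since $w_k^*=z_k^*=0$, the set $T=S\triangle\{k\}$ also fits it. Hence (2.4) applies to $T$.

*Case 1: $\det L_{TT}>0$.* No nonzero null vector of $L$ is supported in a basis, so (2.4) gives $\det L_{SS}>0$ as well. By (2.2), $\bar L_{kk}>0$, and the algorithm moves to $T$. The basic solution at $\lambda^*$ is unchanged. Setting $t_k=0$ in row $k$ shows that the new basic variable is $s_k=(\bar p_k/\bar L_{kk})(\lambda^*-\lambda)$. Thus (2.5) holds.

*Case 2: $Lh=L^Th=0$ for some $h\ne0$ supported in $T$.* Since $h$ cannot be supported in $S$, we have $k\notin S$ and may scale $h$ so that $h_k=1$. Every null vector $g$ of $L$ supported in $T$ is a multiple of $h$, because $g-g_kh$ is a null vector supported in $S$.

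Since $Lh=0$, adding $h$ to $z$ preserves (2.1). This raises $z_k$ by one and changes no other nonbasic variable. Therefore
$$\bar L_{ik}=h_i\quad(i\in S),\qquad \bar L_{ik}=0\quad(i\notin S).$$
In particular $\bar L_{kk}=0$.

Since $L^Th=0$, the value of $h^Tw$ on solutions of (2.1) depends only on $\lambda$. In the basic solution of $S$ this value is $w_k=t_k$. Hence

$$h^Tw=\bar p_k(\lambda-\lambda^*)\quad\text{for every solution of (2.1).} \tag{2.6}$$

If $h\ge0$, the algorithm declares infeasibility. This is correct, because at $\lambda=0$ the identity (2.6) gives $h^Tw<0$, which excludes $w\geq 0$.

Otherwise the algorithm selects $j\in S$ with $h_j<0$ and moves to $S'=T\setminus\{j\}$. By the choice of $j$, the solution $(w^*,z^*+\theta h,\lambda^*)$ is nonnegative and $S'$ fits it. No nonzero multiple of $h$ is supported in $S'$, so $S'$ is a basis by (2.4). In its basic solution, (2.6) reads $h_jw_j=\bar p_k(\lambda-\lambda^*)$. This gives (2.5) and proves the claim.

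Finiteness follows by the usual perturbation argument. A proper subspace contains $q(\varepsilon)$ for only finitely many $\varepsilon$. So for small $\varepsilon>0$, the vector $q(\varepsilon)$ lies in no proper subspace spanned by columns of $(I,L,p)$. Admissibility of a set means that the constant vector lies in the span of certain of these columns. A set admissible for $q(\varepsilon)$ is therefore admissible for $q$, and (2.4) holds for $q(\varepsilon)$. So does (2.3), since $q(\varepsilon)\ge q$. By the tie-breaking rule, the run for $q$ is an initial part of the run for $q(\varepsilon)$ when $\varepsilon$ is small.

In the latter run no two basic variables vanish together, for otherwise $q(\varepsilon)$ would lie in the span of $p$ and $\nu-2$ columns of $(I,L)$. By (2.5), each new basis is then feasible slightly below $\lambda^*$, so the critical values strictly decrease. Since a basis determines its critical value, no basis recurs. ∎

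## 3. THE n BY dn LCP OF KANEKO AND PANG

From now on $q$ and $L$ are the constant vector and the matrix of (1.2).

**Notations.** Let $\alpha\subseteq\{1,\dots,n\}$ and $\beta\subseteq\{1,\dots,m\}$, and let $\gamma_j\in\{2,\dots,\ell\}$ for $j\in\beta$. We write $B(\alpha,\beta,\gamma)$ for the submatrix of $L$ with

- rows $u_k$ $(k\in\alpha)$ and $v_j^2$ $(j\in\beta)$;
- columns $x_k$ $(k\in\alpha)$ and $y_j^{\gamma_j}$ $(j\in\beta)$, in the corresponding order.

In [7] this matrix is called $B(\alpha,\beta_2,\dots,\beta_\ell)$, where $\beta_i=\{j:\gamma_j=i\}$. The $k$-vector of ones is denoted by $e_k$.

**Theorem 2** (Kaneko and Pang [7, Theorem 5]). *Consider the problem (1.2), with $a^i>0$ for $i\ge3$, and assume the following:*

(3.1) *$M=E^TD^1E$, where $E$ is $m$ by $n$ and $D^1$ is positive definite, not necessarily symmetric;*

(3.2) *$A=CE$ and $N^i=D^iE$ $(i=2,\dots,\ell)$ for some $m$ by $m$ matrices $C$ and $D^i$;*

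(3.3) *$\operatorname{sgn}\det B(\alpha,\beta,\gamma)=\operatorname{sgn}\det M_{\alpha\alpha}$ for all $\alpha,\beta,\gamma$, the right side being 1 when $\alpha=\emptyset$.*

*Then the PPP algorithm, with $p=(e_n^T,e_m^T,0,\dots,0)^T$ and lexicographic tie-breaking, stops after finitely many pivots. It either solves (1.2) or correctly declares it infeasible.*

**Proof.** Condition (2.3) holds for large $\bar\lambda$. To verify (2.4), let $S$ be admissible, and name its elements by the corresponding components of $z$. Put $\alpha=\{k:x_k\in S\}$ and $\beta=\{j:y_j^2\in S\}$.

Suppose first that the columns of $E$ indexed by $\alpha$ are dependent. Choose $\xi\ne0$ supported in $\alpha$ with $E\xi=0$. By (3.1) and (3.2), the vectors $M\xi$, $M^T\xi$, $A\xi$ and $N^i\xi$ all vanish. Thus $h=(\xi,0,\dots,0)$ satisfies $Lh=L^Th=0$.

Suppose now that these columns are independent. Then $M_{\alpha\alpha}$ is positive definite or empty, so $\det M_{\alpha\alpha}>0$. By (3.3), it suffices to show that $\det L_{SS}=\det B(\alpha,\beta,\gamma)$ for some $\gamma$.

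Since $p$ vanishes in the rows (1.2c), every solution of (2.1) satisfies
$$v_j^i+y_j^{i-1}=a_j^i>0\qquad(i\ge3).$$
If $S$ contained $y_j^i$ but not $y_j^{i-1}$, both terms on the left would vanish in a solution that $S$ fits. Hence the $y$-elements of $S$ form strings $y_j^2,\dots,y_j^{\gamma_j}$, one for each $j\in\beta$.

Order $S$ so that each string is consecutive. In $L_{SS}$, move the last column of each string to the front of that string. For string $j$ this multiplies the determinant by $(-1)^{\gamma_j-2}$. Each of the $\gamma_j-2$ rows $v_j^3,\dots,v_j^{\gamma_j}$ now has its only nonzero entry, $-1$, on the diagonal. Expanding along these rows cancels the signs and leaves $B(\alpha,\beta,\gamma)$.

Thus (2.4) holds, and Theorem 1 applies. ∎

The proof also shows which of the two outcomes occurs.

**Corollary 1.** *Under the assumptions of Theorem 2, the algorithm finds a solution if and only if $r^T\xi\ge0$ for every $\xi\ge0$ with $E\xi=0$. In particular, it finds one whenever the right side of (1.2a) is nonnegative for some $x,y^2,\dots,y^\ell$.*

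**Proof.** If $E\xi=0$, then (1.2a) gives $u^T\xi=r^T\xi$. So the stated condition holds whenever (1.2a) can be met with $u\ge0$, and in particular when a solution exists. Conversely, a declaration of infeasibility comes from a vector $h=(\xi,0,\dots,0)\ge0$ with $E\xi=0$. For this vector, (2.6) at $\lambda=0$ gives $r^T\xi<0$. ∎

The second assertion contains Corollary 1 of [7].

**Remark.** The proof of Theorem 2 applies to any $p$ that satisfies (2.3) and vanishes in the rows (1.2c).

Finally, the restriction to admissible sets in (2.4) is what allows the matrix of (1.2) to be treated directly. For $\ell\ge4$, the principal submatrix of $L$ indexed by $y_1^3$ and $y_1^4$ is
$$\begin{pmatrix}0&0\\-1&0\end{pmatrix}.$$
This submatrix has no nonzero null vector in common with its transpose. It also shows that $L$ is then neither copositive, nor row sufficient, nor column sufficient, so the pivoting theorems for those classes [2, 3] do not apply to $L$. The index set in question is not admissible, and the algorithm never meets it.

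## REFERENCES

1. R. W. Cottle, "Monotone solutions of the parametric linear complementarity problem," *Mathematical Programming* 3 (1972) 210–224.
2. R. W. Cottle, "The principal pivoting method revisited," *Mathematical Programming* 48 (1990) 369–385.
3. R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (Boston 1992).
4. R. L. Graves, "A principal pivoting simplex algorithm for linear and quadratic programming," *Operations Research* 15 (1967) 482–494.
5. A. W. Ingleton, "A problem in linear inequalities," *Proceedings of the London Mathematical Society* (3) 16 (1966) 519–536.
6. I. Kaneko, "A linear complementarity problem with an n by 2n 'P'-matrix," *Mathematical Programming Study* 7 (1978) 120–141.
7. I. Kaneko and J. S. Pang, "Some n by dn linear complementarity problems solvable by a principal pivoting algorithm with applications," Management Sciences Research Report No. 435, Graduate School of Industrial Administration, Carnegie-Mellon University (April 1979).
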